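# Selecting among Logistic Missingness Models for Sequential Outcomes with Unrestricted Individual Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

People who miss one wave of a panel tend to miss the next. The cause may be the earlier nonresponse, the earlier outcome, or a lasting reluctance to take part. We show that these explanations can be separated even when every outcome is self-censoring. The response model is logistic and first-order, with wave intercepts, time-invariant nonparametric outcome effects, and an additive individual effect. The joint law of that effect, the covariates and the outcomes is not modelled.

We derive exact four-wave estimating equations for the two lagged arrows. Under support and completeness conditions, the equations for an arrow have a solution if and only if that arrow is absent. Four follow-up waves then determine the graph class. They also identify an outcome-dependent mechanism among those with at most one lagged arrow, and three waves do not. Suppose instead that both arrows are present and the outcome has $k$ levels. Generic identification then holds with $2k+3$ waves, given a covariate with enough levels, and fails with $k/2+1$ or fewer.

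For categorical data we give a selection rule with finite-sample error control. Given the mechanism, we also derive bounds on the law of the early outcomes. They shrink to a point as the panel lengthens, provided the wave intercepts stay bounded.

## 1 Introduction

Nonresponse in longitudinal studies is usually modelled in one of two ways. Outcome-based models let response depend on outcomes that may be unobserved (Diggle and Kenward, 1994). Shared-parameter models let it depend on a latent trait that is also related to the outcomes (Wu and Carroll, 1988). Both forces are plausible in most panels, and the law of the trait is rarely known.

Graphs and shadow variables give nonparametric identification results for the first kind of model (Ma, Geng and Hu, 2003; Li et al., 2023; Zuo et al., 2025; Díaz, 2026). Wang, Liu and Luo (2026) ask how to choose among such graphs. For two self-censoring outcomes, they compare a model $M_1$ with the arrow $R_1\to R_2$ and a model $M_2$ with the arrow $Y_1\to R_2$. They identify each using covariates excluded from the second response equation, and they select between them by the test of Vuong (1989). The class with both arrows is outside their comparison. They leave open longer panels and covariates that act directly on response.

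One motivation they give for $R_1\to R_2$ is that early nonresponse signals unwillingness to participate. Unwillingness, however, is a common cause of the two indicators, and neither graph contains it. Suppose each person responds independently at each wave with a personal probability unrelated to the outcomes and covariates. If this probability varies across people, the observed law satisfies $M_1$ and violates $M_2$, although neither arrow operates. This is the problem of state dependence versus heterogeneity (Heckman, 1981). Can the graph be learned when willingness is arbitrarily related to the outcomes?

For dynamic logit models with observed regressors, individual effects can be eliminated (Chamberlain, 1985; Honoré and Kyriazidou, 2000; Honoré and Weidner, 2020; Dobronyi, Gu and Kim, 2021; Kitazawa, 2022). The closest work is that of Honoré and Weidner and of Kitazawa, who obtain exact moment conditions from three waves after the initial one. Their formulas evaluate the regressors whether the binary response is zero or one. Here the regressor is the outcome, and it is hidden whenever the response is zero. We show that this generically removes every three-wave moment condition.

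We make three contributions, all for a first-order logistic response model with an unrestricted individual effect.

1. We find a four-wave identity that allows self-censoring and state dependence together. Under support and completeness conditions, it and a simpler companion decide each lagged arrow, whatever the status of the other (Theorem 1). Four waves are necessary (Theorem 2).
2. We treat the graph with both arrows. For $k$-level outcomes and a covariate with enough levels, the number of waves needed for generic identification is of exact order $k$ (Theorem 3).
3. We obtain a selection rule and root-$n$ estimators for categorical data, and explicit bounds on the outcome law (Theorems 4–6).

To our knowledge, these are the first fixed-length identification results that combine self-censoring, lagged dependence and an unrestricted individual effect in the response process. The general strategy of eliminating such an effect by moment functions is the functional differencing of Bonhomme (2012).

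Section 2 sets out the model and Section 3 studies identification. Sections 4 and 5 treat selection and inference, and Section 6 discusses limitations. Proofs are in the Appendix.

## 2 Framework and Notation

We observe $n$ independent and identically distributed individuals at a baseline wave $0$ and follow-up waves $1,\dots,T$. The outcomes $Y=(Y_0,\dots,Y_T)$ take values in a standard Borel space $\mathcal Y$. Let $R_t=1$ if $Y_t$ is observed, with $R_0=1$. The data are baseline covariates $X$ and the record $W=(Y_0,R_1,R_1Y_1,\dots,R_T,R_TY_T)$. Outcomes recorded before wave $0$ may be included in $X$.

Each individual has an unobserved reluctance $A\in(0,\infty)$. No model is imposed on the law $F$ of $(X,A,Y)$.

**Assumption 1.** For $t=1,\dots,T$,
$$
\frac{P(R_t=0\mid X,A,Y,R_0,\dots,R_{t-1})}{P(R_t=1\mid X,A,Y,R_0,\dots,R_{t-1})}
=\begin{cases}A\alpha_t,&R_{t-1}=1,\\ A\beta_t,&R_{t-1}=0,\end{cases}
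$$
where $\alpha_t=c_t\,g(Y_{t-1},Y_t)$ and $\beta_t=c_t\,f(Y_{t-1},Y_t)$. The constants $c_t$ are positive, and the functions $\log g$ and $\log f$ are bounded.

Thus $\log A$ is an additive effect on the logit scale. Covariates may act on response through $A$, so none is excluded from the response equation. The restriction is that their effect is additive and constant over time. Conditioning on the whole path $Y$ expresses that responding does not change later outcomes.

We call $\theta=(c,g,f)$ the *mechanism*. Two mechanisms are *equivalent* if all their $\alpha_t$ and $\beta_t$ differ by one constant factor, which $A$ absorbs. Identification is always understood up to equivalence.

In the *categorical case*, $\mathcal Y$ has $k\ge2$ points and $X$ takes $J$ values. We then use three conventions.

- **Almost every $\theta$.** Normalizing $c_1$ and one value of $g$ to one leaves $2k^2+T-2$ positive parameters. The phrase refers to Lebesgue measure on these parameters, or on those of a stated submodel.
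- **Rich $F$.** Every value of $(X,Y)$ has positive probability, and the conditional law of $A$ given that value has at least $2T$ support points.
- **Almost every $F$.** Fix a set $\mathcal A$ of $2T$ positive numbers and a finite measure $F_0$, and let
$$
F_w\propto F_0+\sum_{x}\sum_{a\in\mathcal A}\sum_{y}w_{x,a,y}\,\delta_{(x,a,y)},\qquad w_{x,a,y}>0 .
$$
The phrase means that, for every such choice, the property holds for $F_w$ for Lebesgue-almost every $w$.

The last notion is a form of prevalence (Hunt, Sauer and Yorke, 1992). Every $F_w$ is rich, so the positive and negative results below apply to the same laws.

## 3 Identification under Competing Missingness Models

The arrow $R_{t-1}\to R_t$ is absent when $f=g$. The arrow $Y_{t-1}\to R_t$ is absent when $f$ and $g$ depend only on their second argument. Both statements are meant almost surely. We use the class labels of Wang, Liu and Luo (2026):

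- $M_1$: only $R_{t-1}\to R_t$ is present.
- $M_2$: only $Y_{t-1}\to R_t$ is present.
- $M_\phi$: neither is present.
- $M_{1,2}$: both are present.

Every class permits $Y_t\to R_t$ and $A\to R_t$.

### 3.1 Four-Wave Identities

Let $I_r$ indicate that $(R_1,R_2,\dots)$ begins with the string $r$. For a candidate mechanism $\tilde\theta$ with factors $\tilde\alpha_t,\tilde\beta_t$, define $S(\tilde\theta)=(S_1,S_2,S_3)$ by
$$
S_1=I_{011}\tilde\alpha_3-I_{110}\tilde\alpha_1,\qquad
S_2=I_{1011}\tilde\alpha_4-I_{1110}\tilde\alpha_2,\qquad
S_3=I_{0111}\tilde\alpha_4-I_{1110}\tilde\alpha_1 .
$$
For a candidate without the arrow $Y_{t-1}\to R_t$, define
$$
H(\tilde\theta)=I_{1110}\,\tilde\alpha_1(\tilde\alpha_2-\tilde\alpha_3)
+\tilde\alpha_3\,(I_{0110}\tilde\beta_2+I_{0111}\tilde\alpha_4)
-\tilde\alpha_1\,(I_{1010}\tilde\beta_3+I_{1011}\tilde\alpha_4).
$$
Each term uses only outcomes observed on its own pattern. Hence $S$ and $H$ are functions of $W$.

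**Lemma 1.** *Let Assumption 1 hold with $T\ge4$. If $R_{t-1}\to R_t$ is absent, then $E\{S(\theta)\mid X,A,Y\}=0$. If $Y_{t-1}\to R_t$ is absent, then $E\{H(\theta)\mid X,A,Y\}=0$.*

The identities for $S$ are a weighted form of the classical comparison of patterns with equal totals (Rasch, 1960). State dependence breaks that comparison, because a missed wave also changes the next response probability by a factor that depends on $A$. The function $H$ cancels this factor by combining patterns with one and two missed waves.

### 3.2 Identification of the Class and of Models $M_1$ and $M_2$

**Assumption 2.**

(i) The law of $(Y_0,\dots,Y_4)$ has the same null sets as $\mu^{\otimes5}$ for some probability measure $\mu$. Given these outcomes, $A$ almost surely has at least four support points.

(ii) If $h$ is one of $S_1,S_2,S_3,H$ at any candidate, then $E(h\mid X)=0$ almost surely implies $E(h\mid A,Y)=0$ almost surely.

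Part (ii) holds if the conditional law of $(A,Y_0,\dots,Y_4)$ given $X$ is boundedly complete. It is much weaker than that condition, as the next result shows.

**Proposition 1.** *In the categorical case with $T\ge4$ and $J\ge k^2+3$, for every mechanism satisfying Assumption 1, Assumption 2 holds for almost every $F$.*

For binary outcomes, three binary covariates are therefore enough.

**Theorem 1 (Four waves determine the class).** *Let Assumptions 1 and 2 hold with $T\ge4$, and consider mechanisms on waves $1$ to $4$.*

*(a) The equation $E\{S(\tilde\theta)\mid X\}=0$ has a solution if and only if $R_{t-1}\to R_t$ is absent. Every solution has $\tilde\alpha_t$ equal to one constant times $\alpha_t$.*

*(b) The equation $E\{H(\tilde\theta)\mid X\}=0$ has a solution if and only if $Y_{t-1}\to R_t$ is absent. If $\theta\in M_1$ and $g$ is not constant, every solution is equivalent to $\theta$.*

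*(c) Suppose that $\theta\notin M_{1,2}$ and $g$ is not constant. If a mechanism $\tilde\theta\notin M_{1,2}$ and any law $\tilde F$ generate the same observed-data law, then $\tilde\theta$ is equivalent to $\theta$.*

Under Assumptions 1 and 2, the class can thus be read from the observed-data law.

| | $H$ equation solvable | $H$ equation not solvable |
|---|---|---|
| **$S$ equation solvable** | $M_\phi$ | $M_2$ |
| **$S$ equation not solvable** | $M_1$ | $M_{1,2}$ |

The fourth wave cannot be dropped, however many levels the covariate has.

**Theorem 2 (Three waves do not suffice).** *Consider the categorical case under Assumption 1, with $T=3$ and $F$ rich. Let $\theta\in M_1$ have nonconstant $g$ and $f=\gamma g$ for a constant $\gamma\ne1$. Then no nonzero function of $W$ has conditional mean zero given $(A,Y)$. Moreover, every mechanism near $\theta$, including those in $M_{1,2}$, generates the same observed-data law with some rich $\tilde F$. The same conclusions hold for almost every $\theta\in M_1$.*

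Compared with the dynamic logit model with observed regressors, self-censoring therefore costs exactly one wave.

### 3.3 Identification under Missingness Model $M_{1,2}$

This class contains both self-censoring and a colluder, the two obstructions to full-law identification found by Nabi, Bhattacharya and Shpitser (2020). It also contains the latent $A$. After a missed wave, the probability of returning depends on the outcome that was missed, so the factor $\beta_t$ cannot be evaluated.

**Theorem 3 (The cost of both arrows).** *Consider the categorical case under Assumption 1.*

*(a) Let $T\ge2k+3$ and $J\ge2k^2+T-1$. For almost every $\theta$ and almost every $F$, no inequivalent mechanism generates the same observed-data law with any $\tilde F$.*

*(b) Let $T\le k/2+1$. For almost every $\theta$, every $J$ and every rich $F$, each mechanism near $\theta$ generates the same observed-data law with some rich $\tilde F$.*

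Seven follow-up waves suffice for binary outcomes, but no fixed number serves all outcome spaces. Detecting that both arrows are present takes four waves, whereas identifying their strength takes a number of order $k$.

The proof of (a) is constructive. Each pair of waves yields an observable polynomial of degree at most $k+1$ whose conditional mean vanishes at $A$. Any $k+2$ such polynomials with a common root are linearly dependent, so their determinant eliminates $A$. Davezies, D'Haultfœuille and Mugnier (2020) use a determinant of a different kind, built from observed regressors, in a static binary choice model.

## 4 Moment-Based Missingness Model Selection

### 4.1 Model Selection Procedure

A parametric likelihood comparison would require a model for $F$. Theorem 1 suggests testing whether each equation can be solved, in the spirit of identification-robust inference (Stock and Wright, 2000).

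We work in the categorical case with $T\ge4$. Suppose that, after rescaling $A$, all $\alpha_t$ and $\beta_t$ lie in $[\eta,1]$ for a known $\eta>0$. Candidates are restricted to the same range. Write $\mathbb P_n$ for the sample average.

**Algorithm 1.** Given an error level $\delta$:

1. Compute $\hat V_R=\min_{\tilde\theta}\max_{j,x}|\mathbb P_n S_j(\tilde\theta)1(X=x)|$.
2. Compute $\hat V_Y=\min_{\tilde\theta}\max_{x}|\mathbb P_n H(\tilde\theta)1(X=x)|$, over candidates without $Y_{t-1}\to R_t$.
3. Set $\epsilon_n=\{2\log(8J/\delta)/n\}^{1/2}$. Include $R_{t-1}\to R_t$ if $\hat V_R>\epsilon_n$, and include $Y_{t-1}\to R_t$ if $\hat V_Y>\epsilon_n$.

### 4.2 Theoretical Guarantee

**Theorem 4.** *Let Assumption 1 hold in the setting of Section 4.1.*

*(a) For every $F$ and $n$, the probability of including any absent arrow is at most $\delta$.*

*(b) If Assumption 2 also holds and $\delta=1/n$, the true class is selected with probability tending to one.*

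Part (a) needs no completeness condition. Heterogeneity of the form in Assumption 1 therefore cannot raise the chance of a spurious arrow above $\delta$.

## 5 Inference After Selection

We first estimate the mechanism on waves $1$ to $4$. If the arrow $R_{t-1}\to R_t$ is not selected, use the sample moments of $S$ and set $\hat f=\hat g$. If $M_1$ is selected, use those of $H$. Let $\hat\theta$ minimize the Euclidean norm of these moments over a compact set of normalized parameters. Assume that the set used for the true class has $\theta$ in its interior.

**Theorem 5.** *Let Assumption 1 hold in the setting of Section 4.1, with $J\ge k^2+3$ and $\delta=1/n$. Suppose that $\theta\notin M_{1,2}$ and $g$ is not constant. For almost every $F$, $\sqrt n(\hat\theta-\theta)$ converges to a centered normal law.*

We next turn to the law of $(X,Y_0,\dots,Y_m)$ for a fixed $m$ with $1\le m\le T$. Suppose that $\alpha_1,\dots,\alpha_T$ are known up to a common factor. Theorem 3(a) supplies them. In the cases covered by Theorem 1(c), so does Theorem 1 if Assumption 2 holds on every window of four follow-up waves. For a window starting after wave $s$, multiply the shifted statistics by $R_s$, which multiplies their conditional means by a positive factor.

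The inverse probability weight $\prod_{j\le m}(1+A\alpha_j)$ involves $A$. We replace $A$ by counts obtained from later waves through inverse sampling (Haldane, 1945), after thinning the responses to undo self-censoring.

Scale so that all $\alpha_t,\beta_t\in[\eta,1]$, and draw independent uniform variables $U_t$. Classify each wave $t>m$ with $R_{t-1}=1$ as follows:

- it is a *miss* if $R_t=0$;
- it is a *hit* if $R_t=1$ and $U_t\le\alpha_t$.

All other waves are ignored. Let $N_j$ count the misses between hits $j-1$ and $j$, and define
$$
\Omega=R_1\cdots R_m\;1(\text{at least $m$ hits by wave }T)\prod_{j=1}^m(1+\alpha_jN_j).
$$

**Theorem 6 (Bounds on the outcome law).** *Let Assumption 1 hold with all $\alpha_t,\beta_t\in[\eta,1]$.*

*(a) For any outcome space, any $F$ and any $\varphi=\varphi(X,Y_0,\dots,Y_m)\in[0,1]$,*
$$
E(\Omega\varphi)\le E(\varphi)\le E(\Omega\varphi)+1-E(\Omega),
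$$
*and*
$$
1-E(\Omega)\le(m2^m)^{1/2}\,E\exp\left\{-\frac{\eta}{2(1+A)^2}\left\lfloor\frac{T-m}{2m}\right\rfloor\right\}.
$$

*(b) In the categorical case with $F$ rich, the law of $Y_1$ is not point identified at any finite $T$, even when $\theta$ is known.*

Both bounds in (a) are observable means, so their width can be estimated. For fixed $\eta$, the width tends to zero as $T\to\infty$ by dominated convergence. It does so exponentially if $A$ is bounded. We do not claim that the bounds are sharp. Shrinking bounds on average effects in fully observed panels appear in Chernozhukov et al. (2013) and Davezies, D'Haultfœuille and Laage (2021).

## 6 Discussion

Under the stated conditions, the choice between missingness graphs can be made without assuming away differences in willingness to respond. The price is a longer panel and a logistic structure with one time-invariant individual effect and stable outcome effects. Our model therefore does not contain the two-wave models of Wang, Liu and Luo (2026), whose first response equation is unrestricted in $(X,Y_1)$. The identities also use people who return, so they do not apply to permanent dropout.

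Theorem 5 is pointwise. When the truth is in $M_\phi$, the $H$ equation cannot determine a constant ratio $f/g$, so it will be weakly informative near that class. We have not studied finite-sample power. The exact number of waves needed for $M_{1,2}$, between $k/2+1$ and $2k+3$, remains open.

# Appendix

## A Details of Identification

### A.1 Proof of Lemma 1

Condition on $X$, $A=a$ and $Y=y$, and write $E_{a,y}$ for the conditional mean, which does not depend on $X$. Put
$$
D_s=\prod_{t\le s}\frac1{1+a\alpha_t},\qquad
\psi_t=\frac{1+a\alpha_t}{1+a\beta_t},\qquad
\rho_t=\frac{\tilde\alpha_t}{\alpha_t},\qquad
\sigma_t=\frac{\tilde\beta_t}{\beta_t}.
$$
The patterns $111$, $110$, $011$ and $101$ have probabilities
$$
D_3,\qquad D_3a\alpha_3,\qquad D_3a\alpha_1\psi_2,\qquad D_3a\alpha_2\psi_3 .
$$
After $R_3=1$, appending a $1$ multiplies the probability by $1/(1+a\alpha_4)$. Appending a $0$ multiplies it by $a\alpha_4/(1+a\alpha_4)$. Hence, for any true mechanism,
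$$
\begin{aligned}
E_{a,y}S_1&=aD_3\alpha_1\alpha_3(\psi_2\rho_3-\rho_1),\\
E_{a,y}S_2&=aD_4\alpha_2\alpha_4(\psi_3\rho_4-\rho_2),\\
E_{a,y}S_3&=aD_4\alpha_1\alpha_4(\psi_2\rho_4-\rho_1),
\end{aligned}\tag{1}
$$
and $E_{a,y}H=aD_4\alpha_1\alpha_4\,\Xi(a)$, where
$$
\Xi(a)=\rho_1(\rho_2\alpha_2-\rho_3\alpha_3)+\rho_3\alpha_3(\rho_4+a\sigma_2\beta_2)\psi_2-\rho_1\alpha_2(\rho_4+a\sigma_3\beta_3)\psi_3 .\tag{2}
$$
At $\tilde\theta=\theta$, all $\rho_t$ and $\sigma_t$ equal one. If $f=g$, then $\psi_t=1$ and (1) vanishes. Expression (2) becomes
$$
\alpha_2-\alpha_3+\alpha_3(1+a\alpha_2)-\alpha_2(1+a\alpha_3)=0 .\qquad\square
$$

### A.2 Proof of Theorem 1

Lemma 1 gives the "if" statements. For the converses, write $\rho_t=\kappa_t\rho(y_{t-1},y_t)$ and $\sigma_t=\kappa_t\sigma(y_{t-1},y_t)$, where $\kappa_t=\tilde c_t/c_t$, $\rho=\tilde g/g$ and $\sigma=\tilde f/f$. Identities in $y$ hold $\mu^{\otimes5}$-almost everywhere. By Fubini's theorem we may vary one coordinate while fixing typical values of the others.

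**Part (a).** By Assumption 2, a solution makes (1) vanish at four values of $a$. The function $\psi_2$ is strictly monotone in $a$ unless $\alpha_2=\beta_2$. Thus $f=g$, and (1) gives $\rho_1=\rho_3=\rho_4=\rho_2$. Since $\rho_1$ and $\rho_3$ depend on disjoint coordinates, their common value is constant.

**Part (b), Step 1: the arrow is absent.** The function $(1+a\beta_2)(1+a\beta_3)\Xi(a)$ is a polynomial of degree at most three. By Assumption 2, a solution therefore has $\Xi\equiv0$. The limit of $\Xi(a)/a$ at infinity and the value $\Xi(0)$ give
$$
\rho_3\sigma_2=\rho_1\sigma_3,\tag{3}
$$
$$
\rho_4(\rho_3\alpha_3-\rho_1\alpha_2)=\rho_1(\rho_3\alpha_3-\rho_2\alpha_2).\tag{4}
$$
In (3), $y_0$ appears only in $\rho_1$. Hence $\rho$ depends only on its second argument.

Suppose that $\rho$ is not constant. In (4), $y_4$ appears only in $\rho_4$, so both parentheses vanish. This gives $\kappa_1\rho(y_1)=\kappa_2\rho(y_2)$, which forces $\rho$ to be constant, a contradiction.

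With $\rho$ constant, (3) reads $\kappa_2\sigma(y_1,y_2)=\kappa_1\sigma(y_2,y_3)$. Varying $y_1$ and $y_3$ shows that $\sigma$ depends on neither argument, and then $\kappa_1=\kappa_2$. Thus $g$ and $f$ are constant multiples of $\tilde g$ and $\tilde f$. They depend only on the current outcome.

**Part (b), Step 2: uniqueness.** Rescale the candidate so that $\rho_1=\rho_2=1$. Then $\rho_3$ and $\rho_4$ are constants, and $\sigma_t=\lambda\rho_t$ for a constant $\lambda$. Equation (4) becomes $(\rho_4-1)(\rho_3\alpha_3-\alpha_2)=0$. Since $g$ is not constant, $\rho_4=1$.

For any $\ell$,
$$
(1+\ell a\beta_t)\psi_t=1+\ell a\alpha_t+(1-\ell)(\psi_t-1).
$$
Substituting this in (2) gives
$$
\Xi=\rho_3\alpha_3(1-\lambda)(\psi_2-1)-\alpha_2(1-\lambda\rho_3)(\psi_3-1).
$$
Dividing by $a\alpha_2\alpha_3$ yields, for all $a$,
$$
\rho_3(1-\lambda)\frac{1-\beta_2/\alpha_2}{1+a\beta_2}=(1-\lambda\rho_3)\frac{1-\beta_3/\alpha_3}{1+a\beta_3}.\tag{5}
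$$
The right side is free of $y_2$. If $\lambda\ne1$, letting $a\to0$ shows that $f/g$ is constant, and this constant is not one because $\theta\in M_1$. Taking $a>0$ then shows that $f$ is constant. So $g$ is constant, a contradiction. Hence $\lambda=1$. Since $f\ne g$, (5) now gives $\rho_3=1$.

**Part (c).** Under both models, the outcome law has the same null sets as the complete-case law. Almost sure statements therefore have the same meaning in both.

If $\tilde\theta$ lacks $R_{t-1}\to R_t$, it solves the $S$ equation by Lemma 1, and (a) gives equivalence. Otherwise it lacks $Y_{t-1}\to R_t$ and solves the $H$ equation. Then $\theta\in M_1\cup M_\phi$, and (b) settles the case $\theta\in M_1$.

Let $\theta\in M_\phi$. Step 1 and the first paragraph of Step 2 still give $\rho_1=\rho_4$ and $\tilde f=\lambda\tilde g$. Compute $E\,S_3(\theta)$ under $(\tilde\theta,\tilde F)$ by exchanging the two mechanisms in (1). The integrand has the sign of $\tilde\psi_2-1$, which is the sign of $1-\lambda$. By Lemma 1 this mean is zero, so $\lambda=1$. Thus $\tilde\theta$ lacks $R_{t-1}\to R_t$, the case already treated. $\square$

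### A.3 Generic Completeness

In the categorical case, let $p_\theta(a,y)$ be the vector of conditional probabilities of $W$. Let $L(\theta)$ be the span of these vectors over all $a>0$ and $y$. A statistic $h(W)$, viewed as a vector, lies in $L(\theta)^\perp$ exactly when $E_{a,y}h=0$ for all $(a,y)$.

Multiplying $p_\theta(a,y)$ by $\prod_{t\ge1}(1+a\alpha_t)\prod_{t\ge2}(1+a\beta_t)$ gives a polynomial in $a$ of degree at most $2T-1$. So if $E_{a,y}h$ vanishes at $2T$ values of $a$, it vanishes for all $a$. It follows that $L(\theta)$ is the column space of a finite matrix $\Pi(\theta)$ with entries polynomial in $\theta$. Its columns are these rescaled vectors for $a\in\mathcal A$.

**Lemma 2.** *Fix $\theta$. Consider finitely many statistics $h(W;\vartheta)$, each polynomial in a parameter $\vartheta\in(0,\infty)^d$ with $d<J$. For almost every $F$, the following holds for all these statistics and all $\vartheta$: if $E\{h(\vartheta)\mid X\}=0$, then $h(\vartheta)\in L(\theta)^\perp$.*

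*Proof.* If $h(\vartheta)\notin L(\theta)^\perp$, then $E_{a,y}h(\vartheta)\ne0$ for some $a\in\mathcal A$ and some $y$. Fix one of the finitely many triples $(h,a,y)$, and restrict $\vartheta$ to the open set where this mean is nonzero.

After removing the normalizing constant of $F_w$, the equation $E\{h(\vartheta)1(X=x)\}=0$ is affine in the weights with first index $x$. The coefficient of $w_{x,a,y}$ is nonzero. The $J$ equations thus express $J$ distinct weights as smooth functions of $\vartheta$ and the other weights.

If there are $N$ weights, the exceptional vectors $w$ lie in a smooth image of an open set of dimension $N-J+d<N$. Such an image is Lebesgue null. $\square$

*Proof of Proposition 1.* Every $F_w$ satisfies Assumption 2(i). Rescaling a candidate multiplies $S$ and $H$ by constants, so we may normalize it. Then $S$ has $k^2+2$ parameters and $H$ has $2k+2\le k^2+2$. Lemma 2 gives Assumption 2(ii). $\square$

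### A.4 Proof of Theorem 3(a)

Take $\theta$ such that $\Pi(\theta)$ has the largest rank attained by any mechanism and $f\ne g$ at every point. One more null set is removed in Step 3. Suppose that $(\tilde\theta,\tilde F)$ generates the same observed-data law.

**Step 1: $L(\tilde\theta)=L(\theta)$ for almost every $F$.** For each $r$, choose $r$ columns and $r+1$ rows of $\Pi(\tilde\theta)$. Append the corresponding entries of a vector $v$ as a last column, and take the determinant. This is a linear functional of $v$, and hence a statistic, polynomial in $\tilde\theta$. There are finitely many such statistics.

Those with $r=\operatorname{rank}\Pi(\tilde\theta)$ lie in $L(\tilde\theta)^\perp$. They span it, as one sees by bordering a nonsingular $r\times r$ submatrix with each remaining row. They have conditional mean zero given $X$, because $(\tilde\theta,\tilde F)$ generates the observed-data law.

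Since $J>2k^2+T-2$, Lemma 2 places them in $L(\theta)^\perp$. Thus $L(\theta)\subseteq L(\tilde\theta)$, and maximality of the rank gives equality.

**Step 2: determinant identities.** For $i=1,\dots,k+1$, put $t=2i-1$. Using the true $\theta$, define polynomials in $z$ by
$$
Q_i(z)=\prod_{v\in\mathcal Y}\{1+zc_{t+1}f(v,Y_{t+1})\},\qquad Q_i^-(z)=\frac{Q_i(z)}{1+z\beta_{t+1}},
$$
$$
B_i(z)=R_{t-1}R_{t+1}\bigl\{(1-R_t)Q_i(z)-R_t\,z\alpha_t(1+z\alpha_{t+1})Q_i^-(z)\bigr\}.
$$
Since $Q_i$ does not involve $Y_t$, the coefficients of $B_i$ are observable. With $u=2k+3$, also define
$$
C_j(z)=z^jR_{u-1}(1-R_u-R_uz\alpha_u),\qquad j=0,\dots,k .
$$
All these polynomials have degree at most $k+1$. Let $\Delta_j$ be the determinant of the coefficient vectors of $B_1,\dots,B_{k+1},C_j$.

Given $(a,y)$, the response indicators form a Markov chain. Each term of $\Delta_j$ vanishes unless $R_2=R_4=\dots=R_{u-1}=1$, so its mean factorizes over the blocks of waves. By multilinearity, the mean of $\Delta_j$ under $\tilde\theta$ is a positive multiple of the determinant with rows
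$$
b_i(z)=Q_i^-(z)\bigl\{a\tilde\alpha_t\tilde\psi_{t+1}(1+z\beta_{t+1})-z\alpha_t(1+z\alpha_{t+1})\bigr\},\qquad i\le k+1,
$$
and last row $z^j(a\tilde\alpha_u-z\alpha_u)$.

When $\tilde\theta=\theta$, every row vanishes at $z=a$, so the determinant is zero. Hence $\Delta_j\in L(\theta)^\perp$. By Step 1, the determinant also vanishes under $\tilde\theta$, for all $a$, $y$ and $j$.

**Step 3: the first $k+1$ rows are independent.** At $a=0$ we have $b_i(z)=-z\alpha_t\pi_i(c_{2i}z)$, where
$$
\pi_i(z)=\{1+zg(y_t,y_{t+1})\}\prod_{v\ne y_t}\{1+zf(v,y_{t+1})\}=\sum_{l=0}^k\pi_{il}z^l .
$$
All $\pi_{il}$ are positive. In $\det(\pi_{il}c_{2i}^{\,l})$, distinct permutations give distinct monomials in $c_2,c_4,\dots,c_{2k+2}$. This determinant is therefore a nonzero polynomial in $\theta$.

Exclude its zero set for each $y$. By continuity, $b_1,\dots,b_{k+1}$ are then independent for all small $a>0$.

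**Step 4: recovery of the mechanism.** For such $a$, the span of the $b_i$ has dimension $k+1$. By Step 2 it contains $z^j(a\tilde\alpha_u-z\alpha_u)$ for $j=0,\dots,k$. It is thus the space of polynomials of degree at most $k+1$ that vanish at $z=a\rho_u$. In particular $b_i(a\rho_u)=0$, that is,
$$
\tilde\alpha_t(1+a\tilde\alpha_{t+1})(1+a\rho_u\beta_{t+1})=\rho_u\alpha_t(1+a\rho_u\alpha_{t+1})(1+a\tilde\beta_{t+1}).
$$
This is a polynomial identity in $a$. Its constant term gives $\rho_t=\rho_u$ for odd $t<u$. Since $\rho_1$ and $\rho_u$ depend on disjoint coordinates, $\rho_u$ is constant.

Comparing linear factors gives the equality of multisets
$$
\{\tilde\alpha_{t+1},\rho_u\beta_{t+1}\}=\{\rho_u\alpha_{t+1},\tilde\beta_{t+1}\}.
$$
Since $\alpha_{t+1}\ne\beta_{t+1}$, we obtain $\tilde\alpha_{t+1}=\rho_u\alpha_{t+1}$ and $\tilde\beta_{t+1}=\rho_u\beta_{t+1}$. In particular $\tilde f/\tilde g=f/g$, and the mechanisms are equivalent on waves $1,\dots,u$.

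If $T>u$, repeat Steps 2–4 on each window $s+1,\dots,s+u$. The means gain only the positive factor $P(R_s=1\mid a,y)$. Consecutive windows overlap, so their scale factors agree. $\square$

## B Panels That Are Too Short

The following perturbation argument is of the type used by Chamberlain (2010).

**Lemma 3.** *If $L(\theta)^\perp=\{0\}$ and $F$ is rich, every $\tilde\theta$ near $\theta$ generates the same observed-data law with some rich $\tilde F$.*

*Proof.* Let $F_x$ be the law of $(A,Y)$ given $X=x$, and put $\Gamma_x(\tilde\theta)=\int p_{\tilde\theta}p_{\tilde\theta}^{\mathsf T}dF_x$. If $h^{\mathsf T}\Gamma_x(\theta)h=0$, richness and the degree bound in Section A.3 give $h\in L(\theta)^\perp$. So $\Gamma_x$ is invertible at $\theta$ and, by continuity, nearby. Set
$$
v_x=\Gamma_x(\tilde\theta)^{-1}\int(p_\theta-p_{\tilde\theta})\,dF_x,\qquad d\tilde F_x=(1+p_{\tilde\theta}^{\mathsf T}v_x)\,dF_x .
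$$
As $\tilde\theta\to\theta$ we have $v_x\to0$, so the density is eventually positive for every $x$. By construction $\int p_{\tilde\theta}\,d\tilde F_x=\int p_\theta\,dF_x$. Summing coordinates shows that $\tilde F_x$ has mass one. $\square$

The minors of $\Pi(\theta)$ are polynomials. If $L(\theta)^\perp=\{0\}$ at one point of the full model, or of $M_1$, the same therefore holds at almost every point of that model.

### B.1 Proof of Theorem 2

Let $f=\gamma g$ as in the theorem, and take $h\in L(\theta)^\perp$. It suffices to show that $h=0$.

Multiplied by $(1+a\alpha_1)(1+a\alpha_2)(1+a\beta_2)$, the probabilities of $(R_1,R_2)$ become
$$
P_{11}=1+a\beta_2,\qquad P_{10}=a\alpha_2(1+a\beta_2),
$$
$$
P_{01}=a\alpha_1(1+a\alpha_2),\qquad P_{00}=a^2\alpha_1\beta_2(1+a\alpha_2).
$$
These polynomials are linearly independent because $\alpha_2\ne\beta_2$.

For $r\in\{0,1\}^2$, write $h_{r0}$ and $h_{r1}$ for the values of $h$ on the two patterns extending $r$. Put $d_r=h_{r1}-h_{r0}$ and $G=\sum_rP_rh_{r0}$. The polynomial $G$ is free of $y_3$, and
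$$
G+\frac{P_{11}d_{11}+P_{01}d_{01}}{1+a\alpha_3}+\frac{P_{10}d_{10}+P_{00}d_{00}}{1+a\beta_3}\equiv0 .\tag{6}
$$
Since $\alpha_3\ne\beta_3$, the last numerator vanishes at $a_*=-1/\beta_3$. This gives
$$
(1+\gamma a_*\alpha_2)d_{10}+\gamma a_*\alpha_1(1+a_*\alpha_2)d_{00}=0 .
$$
Here only $\alpha_2$ depends on $y_2$, because $Y_2$ is hidden on these patterns. Since $\alpha_2$ takes at least two values,
$$
d_{10}+\gamma a_*\alpha_1d_{00}=0\qquad\text{and}\qquad d_{10}+a_*\alpha_1d_{00}=0 .
$$
As $\gamma\ne1$, we get $d_{10}=d_{00}=0$.

By (6), $(1+a\alpha_3)G$ now lies in the span of $1+a\beta_2$ and $a(1+a\alpha_2)$. Taking two values of $\alpha_3$ shows that both $G$ and $aG$ lie in this span. Since $aG$ has no constant term, $G$ is a multiple of $1+a\alpha_2$. Being in the span and of degree at most one, $G$ is also a multiple of $1+a\beta_2$. Thus $G=0$.

Independence of the $P_r$ gives $h_{r0}=0$ for all $r$, and then $d_{11}=d_{01}=0$. So $h=0$, and Lemma 3 applies. $\square$

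### B.2 Proof of Theorem 3(b)

It suffices to find one mechanism with $L(\theta)^\perp=\{0\}$. Take $g\equiv1$ and let $f$ depend only on its first argument. Choose the numbers $c_tf(v)$, for $t\ge2$ and $v\in\mathcal Y$, distinct from each other and from $c_1,\dots,c_T$. Let $h\in L(\theta)^\perp$.

**Step 1: the return probabilities can be freed.** Let $\Phi(a,q;y)$ be the mean of $h$ when the response probability at wave $t$ is $1/(1+ac_t)$ after a response and an arbitrary number $q_t$ after a nonresponse. The function $\Phi$ is affine in each of $q_2,\dots,q_T$. The model corresponds to
$$
q_t=1/\{1+ac_tf(y_{t-1})\}.
$$
For $K\subseteq\{2,\dots,T\}$, let $\Phi_K(a;y)$ be the mixed derivative of $\Phi$ in $(q_t)_{t\in K}$, evaluated at these model values. We show by induction that every $\Phi_K$ vanishes. For $K=\emptyset$ this is the hypothesis.

Suppose that $\Phi_K\equiv0$ and $t\notin K$. Then
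$$
0=\Phi_K=C+\frac{\Phi_{K\cup\{t\}}}{1+ac_tf(y_{t-1})},
$$
where $C$ and $\Phi_{K\cup\{t\}}$ are rational in $a$ with no pole at $-1/\{c_tf(y_{t-1})\}$. Hence $\Phi_{K\cup\{t\}}$ vanishes at that point.

The function $\Phi_{K\cup\{t\}}$ does not contain $q_t$, and it involves only patterns with $R_{t-1}=0$. It is therefore free of $y_{t-1}$. Varying $y_{t-1}$ shows that it has $k$ distinct zeros.

Over the common denominator
$$
\prod_{s\ne t}(1+ac_s)\prod_{s\ne1,t}\{1+ac_sf(y_{s-1})\},
$$
its numerator has degree at most $2T-3<k$. So it vanishes identically. Since all mixed derivatives vanish at one point, $\Phi(a,q;y)=0$ for every $q$.

**Step 2: continuation values agree after a nonresponse.** Fix $y$ and $a>0$. For each $t$, the probabilities $P(r)$ of the histories $r=(r_1,\dots,r_t)$ with a given last entry are linearly independent polynomials in $q$.

This is clear for $t=1$. For larger $t$, histories with $r_{t-1}=0$ share a factor $q_t$ or $1-q_t$, while those with $r_{t-1}=1$ share a nonzero constant. A vanishing combination thus splits into two vanishing combinations at length $t-1$.

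Let $\nu(r)$ be the mean of $h$ given the history $r$. For $1\le t<T$,
$$
0=\frac{\partial\Phi}{\partial q_{t+1}}=\sum_{r:\,r_t=0}P(r)\{\nu(r,1)-\nu(r,0)\}.
$$
The differences do not involve $q_2,\dots,q_t$. Hence $\nu(r,1)=\nu(r,0)$ for all $a$ and $q$ whenever $r$ ends in $0$.

**Step 3: $h=0$.** We show by backward induction on length that $h$ is constant on the extensions of any history ending in $0$. This is trivial at length $T$.

Let $r$ have length $t<T$ and end in $0$. By induction, $\nu(r,0)$ is a constant. Also, $\nu(r,1)$ is a mixture of constants, indexed by the wave of the next nonresponse or by its absence.

The mixing probabilities sum to one, and they are linearly independent functions of $a$. Indeed, they are an invertible linear transform of the survival probabilities $\prod_{j=t+2}^s(1+ac_j)^{-1}$, $s=t+1,\dots,T$, which have different orders as $a\to\infty$. By Step 2, all the constants in the mixture therefore equal $\nu(r,0)$. This completes the induction.

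Finally, $\Phi=0$ is such a mixture over the wave of the first nonresponse. The same independence gives $h=0$, and Lemma 3 applies. $\square$

## C Proofs for Sections 4 and 5

### C.1 Proof of Theorem 4

Within each statistic the patterns are disjoint, so $|S_j|\le1$ and $|H|\le1$. If an arrow is absent, the true mechanism is a candidate in its minimization, and the corresponding moments have mean zero by Lemma 1. There are at most $4J$ such moments. By Hoeffding's inequality, the probability that any of them exceeds $\epsilon_n$ in absolute value is at most $8J\exp(-n\epsilon_n^2/2)=\delta$. This proves (a).

If an arrow is present, Theorem 1 shows that its population criterion is positive at every candidate. The candidate set is compact, so the minimum is positive. The sample moments are linear in finitely many cell frequencies, with bounded coefficients, and so converge uniformly. Since $\epsilon_n\to0$, the arrow is included with probability tending to one. Together with (a), this proves (b). $\square$

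### C.2 Proof of Theorem 5

By Proposition 1 and Theorem 4, the correct moments are used with probability tending to one. By Theorem 1, $\theta$ is their unique normalized zero. The moments are polynomial in the parameter, with bounded coefficients. The standard theorem for such minimum distance estimators (Newey and McFadden, 1994, Theorems 2.6 and 3.4) gives the conclusion if their Jacobian at $\theta$ has full column rank.

Consider a direction in which the derivative of every conditional mean vanishes for all $(a,y)$, and denote derivatives by dots. We show that the direction is zero.

For $S$, (1) gives $\dot\rho_1=\dots=\dot\rho_4$. Their common value is constant, and it is zero by normalization.

For $H$, the quantities $\dot\rho_t$ and $\dot\sigma_t$ depend only on $y_t$. Differentiating (3) gives $\dot\rho_3+\dot\sigma_2=\dot\rho_1+\dot\sigma_3$. Varying $y_1$ and $y_2$ shows that all of them are constants, with $\dot\sigma_t=\dot\lambda+\dot\rho_t$. Normalization then gives $\dot\rho_1=\dot\rho_2=0$. Differentiating (4) gives $\dot\rho_4(\alpha_3-\alpha_2)=0$, so $\dot\rho_4=0$. Differentiating (5) gives
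$$
\dot\lambda\,\frac{1-\beta_2/\alpha_2}{1+a\beta_2}=(\dot\lambda+\dot\rho_3)\frac{1-\beta_3/\alpha_3}{1+a\beta_3}.
$$
The argument following (5) yields $\dot\lambda=\dot\rho_3=0$.

By the degree bound in Section A.3, the gradients of the conditional means at points with $a\in\mathcal A$ thus span the parameter space. Its dimension is some $d<J$. Choose $d$ independent gradients, at points $(a_i,y^{(i)})$, and assign them distinct covariate values $x_i$.

Up to the normalizing constant of $F_w$, the corresponding minor of the Jacobian is a polynomial in $w$. The coefficient of $\prod_iw_{x_i,a_i,y^{(i)}}$ is the determinant of the chosen gradients. The minor is therefore nonzero for almost every $w$. $\square$

### C.3 Proof of Theorem 6

**Part (a).** Condition on $(X,A,Y)$. Extend the response process beyond wave $T$ with $\alpha_t=\beta_t=1$, so that infinitely many hits occur.

At a wave that follows a response, a miss has probability $A\alpha_t/(1+A\alpha_t)$ and a hit has probability $\alpha_t/(1+A\alpha_t)$. Their ratio is $A$, whatever the past. Given $R_1=\dots=R_m=1$, the counts $N_j$ are therefore independent geometric variables with mean $A$ and variance $A(1+A)$.

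Let $\Omega_\infty=R_1\cdots R_m\prod_{j\le m}(1+\alpha_jN_j)$. Its conditional mean is
$$
D_m\prod_{j\le m}(1+A\alpha_j)=1 .
$$
Thus $E(\varphi)=E(\Omega_\infty\varphi)$. Since $0\le\Omega\le\Omega_\infty$ and $0\le\varphi\le1$, the two bounds follow.

For the width, $\alpha_j\le1$ gives
$$
E(1+\alpha_jN_j)^2=(1+A\alpha_j)^2+\alpha_j^2A(1+A)\le2(1+A\alpha_j)^2 .
$$
By the Cauchy–Schwarz inequality, the conditional mean of $\Omega_\infty-\Omega$ is at most $(2^m\pi)^{1/2}$. Here $\pi$ is the probability of fewer than $m$ hits by wave $T$, given $(X,A,Y)$ and $R_1=\dots=R_m=1$.

Form $m$ disjoint groups, each with $\ell=\lfloor(T-m)/(2m)\rfloor$ disjoint pairs of consecutive waves after wave $m$. Given the past, each pair ends in a hit with probability at least $\eta/(1+A)^2$. Fewer than $m$ hits requires a group with none. Hence $\pi\le m\exp\{-\eta\ell/(1+A)^2\}$, and taking expectations proves the claim.

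**Part (b).** Fix $x$ and $v\in\mathcal Y$. Suppose that $1(y_1=v)=h^{\mathsf T}p_\theta(a,y)$ holds $F_x$-almost everywhere for some $h$. By richness and the degree bound, it holds for all $(a,y)$. As $a\to\infty$, the right side tends to the value of $h$ on the record with every follow-up missing. That value does not depend on $y_1$, a contradiction.

Let $e$ be the residual from the $L^2(F_x)$ projection of $1(y_1=v)$ on the coordinates of $p_\theta$. It is bounded and nonzero. It is orthogonal to those coordinates, and hence to their sum, which is one. For small $\varepsilon$, the law $(1+\varepsilon e)\,dF_x$ gives the same observed-data law and changes $P(Y_1=v\mid X=x)$ by $\varepsilon\int e^2dF_x$. $\square$
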